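# Minimax Differential Parameter Estimation from Snapshots: When Two Samples per Time Point Are as Good as Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the drift of a time-varying exponential family can be estimated when its baseline distribution is unknown. The natural parameter moves linearly at speed $L$, with an $s$-sparse derivative in $\mathbb R^k$. We observe $r\ge2$ samples at each of $m$ random times. The minimax error is of order $L\sqrt{s\log k/N}$, where
$$N=m+r\min\{m,m^2/L\}\,e^{-\Theta(L^2/m^4)},$$
provided $N\gtrsim(s\log k)^2$. Time score matching attains the first term with two samples per time. A conditional likelihood on nearby times attains the second. The matching lower bound shows that, under fast drift, even exponentially many samples per time cannot remove the Monte Carlo error of time score matching.

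## 1 Introduction

Drifting data often arrive in snapshots, with a batch of samples at each of several times. The change in the distribution may be simple even when the distribution itself is complicated.

Williams et al. (2025) exploit this by estimating the *differential parameter*, the time derivative of the natural parameter, without modelling the baseline. They describe two scenarios: one sample per random time, and a batch per random time. Their theory treats the first. In the second, their objective replaces a time integral by an average over $m$ times. This leaves an error of order $m^{-1/2}$, however large the batches are.

That error looks avoidable, because two exactly known snapshots already determine a linear drift. We show when it can be avoided, and by how much. If snapshots overlap, a different estimator improves on time score matching by an unbounded factor. If they do not, time score matching is minimax optimal and needs only two samples per time. Our main result is a lower bound covering both regimes and the transition between them. We also show that, under fast drift, consistency fails on a regular time grid and with one sample per time.

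## 2 Background

We identify a sample with its sufficient statistic $x\in\mathbb R^k$ and consider
$$q_t(dx)\propto e^{t\langle\alpha,x\rangle}q_0(dx),\qquad t\in[0,1].\tag{1}$$
Both the differential parameter $\alpha$ and the baseline $q_0$ are unknown. Let $\mu(t)$ and $\Sigma_t$ be the mean and covariance of $q_t$.

### 2.1 Time Score Matching

The time score of (1) is $\langle\alpha,x-\mu(t)\rangle$, so $\mu'(t)=\Sigma_t\alpha$. With $g(t)=t(1-t)$, integration by parts gives
$$\int_0^1\big[g(t)\Sigma_t\alpha+g'(t)\mu(t)\big]dt=0.\tag{2}$$
This is the first-order condition of the objective of Williams et al. (2025), which builds on Choi et al. (2022).

### 2.2 Pairwise Conditional Likelihood

Let $x\sim q_t$ and $x'\sim q_{t'}$ be independent. Exchanging them multiplies their joint density with respect to $q_0\otimes q_0$ by $e^{-(t'-t)\langle\alpha,x'-x\rangle}$. Conditioning on the unordered pair therefore gives a logistic likelihood free of $q_0$ (Kalbfleisch, 1978; Liang and Qin, 2000).

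## 3 Formulation and Motivation

Draw $t_1,\dots,t_m$ independently and uniformly from $[0,1]$. Given these times, draw independent samples $x_{j1},\dots,x_{jr}\sim q_{t_j}$.

Let $L\ge1$ bound the size of the time score. The distribution then moves by about one standard deviation in time $1/L$. Large $L$ is natural for aggregate statistics. For example, if a field shared by $d$ independent spins changes by a constant, their standardized sum has $L\asymp\sqrt d$.

The expected number of times that have a neighbour within $1/L$ is of order
$$J=\min\{m,m^2/L\}.$$
When $J<1$, the closest two snapshots are typically about $L/m^2$ standard deviations apart. This motivates the quantities
$$P(\nu)=rJe^{-\nu L^2/m^4},\qquad N(\nu)=m+P(\nu).$$

## 4 Estimators of Differential Parameters

### 4.1 Time Score Matching with Two Samples per Time

Let $\bar x=m^{-1}\sum_jx_{j1}$ and
$$\hat H=\frac1{2m}\sum_jg(t_j)(x_{j1}-x_{j2})(x_{j1}-x_{j2})^\top,\qquad \hat b=\frac1m\sum_jg'(t_j)(x_{j1}-\bar x).$$
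The estimator $\hat\alpha_{\rm TSM}$ minimizes $a^\top\hat Ha+2\langle a,\hat b\rangle+\lambda\|a\|_1$. It is the SparTSM estimator of Williams et al. (2025), with an unbiased covariance estimate and a centred linear term.

### 4.2 Conditional Likelihood on Nearby Times

Let $D=1+m_0^2L/m^2$, where $m_0$ is a large absolute constant. Choose a largest family of disjoint pairs of observed times with
$$1/100\le L|t_j-t_{j'}|\le D.\tag{3}$$
Each pair supplies the $r$ vectors $L(t_{j'}-t_j)(x_{j'l}-x_{jl})$, $l\le r$. List all these vectors as $Z_1,\dots,Z_n$ and set
$$\hat\alpha_{\rm pair}=L\cdot\arg\min_b\Big\{\frac1n\sum_i\log(1+e^{-\langle b,Z_i\rangle})+\lambda\|b\|_1\Big\}.$$

## 5 Theoretical Analysis

Fix a constant $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Notation is collected in Appendix A.

**Assumption 5.1.** Under every $q_t$,
$$\max_i\|x_i-\mu_i(t)\|_{\psi_2}\le K,\qquad \|\langle\alpha,x-\mu(t)\rangle\|_{\psi_2}\le KL.$$

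**Assumption 5.2.** For every $t$, unit vector $e$ and real number $a$,
$$q_t\big(|\langle e,x\rangle-a|\ge1/K\big)\ge1/K.$$

These play the roles of bounded statistics and a restricted eigenvalue condition. They imply $\Sigma_t\succeq K^{-3}I$ and $\|\alpha\|_2\le CL$.

Let $\mathcal P$ be the class of models (1) that satisfy both assumptions and have $\|\alpha\|_0\le s$. Throughout, $2\le s\le\sqrt k$ and $m\ge2$. The minimax error is
$$\mathcal R=\inf\Big\{\varrho:\ \text{some }\hat\alpha\text{ has }\sup_{\mathcal P}\mathbb P(\|\hat\alpha-\alpha\|_2>\varrho)\le1/4\Big\}.$$

### 5.1 Finite-sample Estimation Error

**Theorem 5.3.** There are constants $\nu_1,C$, depending only on $K$, such that if $r\ge2$ and $N(\nu_1)\ge Cs^2\log k$, then
$$\mathcal R\le CL\sqrt{\frac{s\log k}{N(\nu_1)}}.$$
With suitable $\lambda$, this is attained by $\hat\alpha_{\rm TSM}$ when $m\ge P(\nu_1)$ and by $\hat\alpha_{\rm pair}$ otherwise.

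See Appendix B for the proof.

**Remarks.** The second estimator is needed. For $q_t=\mathcal N(t\alpha,1)$ and $r=\infty$, the unpenalized objective of Williams et al. (2025) is minimized at
$$\alpha\,\frac{\sum_jt_j(2t_j-1)}{\sum_jt_j(1-t_j)}.$$
By the central limit theorem, its relative error has exact order $m^{-1/2}$.

### 5.2 Minimax Lower Bound

**Theorem 5.4.** There are absolute constants $\nu_0,c>0$ such that if $N(\nu_0)\ge(s\log k)^2$, then
$$\mathcal R\ge cL\sqrt{\frac{s\log k}{N(\nu_0)}}.$$

See Appendix C for the proof. If the baseline could depend on the observed times, it could cancel a change in $\alpha$ near each of them. It must be fixed before the times are drawn, so we draw it from a prior and realize the cancellation as a small shift of that prior. The prior has two scales. The coarse scale handles isolated times at a cost independent of $r$. The fine scale handles times that are close together.

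**Corollary 5.5.** Under the conditions of both theorems, the following rates hold up to constants.

| Regime | $\mathcal R/(L\sqrt{s\log k})$ |
|---|---|
| $L\le m$ | $(mr)^{-1/2}$ |
| $m\le L\le m^2$ and $r\ge L/m$ | $(m^2r/L)^{-1/2}$ |
| $2\le r\le L/m$ | $m^{-1/2}$ |
| $L\ge m^2$ and $2\le r\le\exp(\nu_0L^2/m^4)$ | $m^{-1/2}$ |

**Remarks.** In the last two rows, time score matching with two samples per time is optimal. For instance, if $L=m^3$, raising $r$ from $2$ to $e^{\nu_0m^2}$ improves the minimax error by at most a constant factor. In the first two rows, the rate $m^{-1/2}$ can be improved by exactly the order $\sqrt{r\min\{1,m/L\}}$.

### 5.3 Random Times and Replication

The term $m$ in $N(\nu)$ gives vanishing relative error at any speed. The next result shows that it depends on both features of the design.

**Proposition 5.6.** There are absolute constants $c,C$ such that $\mathcal R\ge cL$ in each of the following cases.

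1. The times are fixed at $t_j=j/m$, and $L>40m\sqrt{\log(emr)}$.
2. The times are random, $r=1$, and $L\ge Cm^3\sqrt{\log(em)}$.

See Appendix D for the proof.

**Remarks.** Theorem 6.4 of Williams et al. (2025) concerns $r=1$. Its proof uses the exact mean $\mu(t)$ in place of the kernel estimate. With exact centring and $\|\mu(0)\|_\infty=O(L)$, its bound has order $L\sqrt{s\log k/m}$. Part 2 shows that no estimator attains this over $\mathcal P$ uniformly in $L$. A second sample at each time restores the rate.

## 6 Related Works

### 6.1 Estimating Changes with an Unknown Baseline

Liu et al. (2017) and Kim et al. (2021) estimate sparse changes between two distributions, under conditions that control their density ratio. Zhao et al. (2024) give minimax rates for two Gaussian graphical models.

The failure of ratio estimation between distant distributions motivated the intermediate distributions of Rhodes et al. (2020) and Choi et al. (2022). Chehab et al. (2023) quantify the benefit of such paths for estimating normalizing constants. In these works the analyst constructs the path, whereas here it is observed at finitely many times.

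Our second estimator uses the penalized pairwise likelihood of Ning et al. (2017), restricted to nearby times. Its analysis follows the localization argument of van de Geer (2008).

### 6.2 Lower Bounds under Random Designs

Shen et al. (2020) show that close pairs of random design points govern variance estimation in regression. The proof of Proposition 5.6(2) adapts their trapezoidal construction. Cai and Yuan (2011) contrast fixed and random designs for functional data. The preprint arXiv:2612.36014 also tracks the number of times and the batch size separately, for a nonparametric velocity field.

The rate $m^{-1/2}$ parallels the optimality of Monte Carlo integration without smoothness (Bakhvalov, 1959). That result does not apply here, since a snapshot reveals much more than one value of the integrand in (2). We know of no earlier lower bound for (1) in terms of $m$, $r$ and $L$.

## 7 Limitations and Future Works

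The constants $\nu_0$ and $\nu_1$ differ. For $L\gg m^2$, we therefore locate the batch size at which replication starts to help only up to a constant in the exponent. The lower bound requires $N\ge(s\log k)^2$, and the exponent $3$ in Proposition 5.6(2) is not claimed to be optimal. The estimators use $L$ and $K$ for tuning.

The hard instances have sub-Gaussian, unbounded statistics and use the freedom of an arbitrary baseline. A parametric baseline can allow faster rates. Nonlinear parameter paths are not covered.

# Appendix

## A Notations

The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. We write KL for Kullback–Leibler divergence and $\Lambda=s\log k$. Constants $c,C$ may change from line to line. They depend on $K$ in Appendix B and are absolute in Appendices C and D.

## B Proof of Theorem 5.3

Assumption 5.1 and $\mu'=\Sigma_t\alpha$ give
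$$\|\mu'(t)\|_\infty\le CL,\qquad 0\le\langle\alpha,\mu'(t)\rangle\le CL^2.\tag{4}$$
The larger of $m$ and $P(\nu_1)$ is at least $N(\nu_1)/2$, so it suffices to treat the two estimators separately.

### B.1 Time Score Matching

Suppose $m\ge Cs^2\log k$. The estimator is translation invariant, so assume $\mu(0)=0$.

Apart from the term $-\bar x\,m^{-1}\sum_jg'(t_j)$, the vector $\hat H\alpha+\hat b$ is an average of independent vectors. They have mean zero by (2), and their coordinates have $\psi_1$ norm at most $CL$ by (4). With probability at least $0.95$, the excluded term is bounded by $CL/\sqrt m$ in every coordinate, because $\mathbb Eg'(t)=0$ and $\|\bar x\|_\infty\le CL$. Bernstein's inequality and a union bound give, with probability at least $0.8$,
$$\|\hat H\alpha+\hat b\|_\infty\le\lambda/4,\qquad \max_{i,i'}|(\hat H-\mathbb E\hat H)_{ii'}|\le C\sqrt{\log k/m},$$
where $\lambda=CL\sqrt{\log k/m}$.

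Let $I$ be the support of $\alpha$. If the objective at $\alpha+\Delta$ is no larger than at $\alpha$, then
$$0\le\Delta^\top\hat H\Delta\le\tfrac\lambda2\big(3\|\Delta_I\|_1-\|\Delta_{I^c}\|_1\big).$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. The smallest eigenvalue of $\mathbb E\hat H=\int g\Sigma_t\,dt$ is at least $1/(6K^3)$, so the entrywise bound yields $\Delta^\top\hat H\Delta\ge c\|\Delta\|_2^2$. Therefore $\|\Delta\|_2\le C\lambda\sqrt s=CL\sqrt{\Lambda/m}$. This also shows that a minimizer exists.

### B.2 Conditional Likelihood

**Lemma B.1.** With probability at least $0.9$, there are at least $cJ$ disjoint pairs satisfying (3).

*Proof.* If $m\le m_0$, the pair $(t_1,t_2)$ suffices.

Otherwise let $b=\lceil\min\{L,m^2/m_0\}\rceil$ and $d=\lceil m/b\rceil+1$. Divide $[0,1]$ into $b$ equal blocks and each block into $2d$ equal cells. Within each block, match cell $i$ with cell $i+d$. Times in matched cells differ by between $1/(4b)$ and $3/(4b)$, so they satisfy (3). The total number $M$ of cells lies between $2\max\{m,b\}$ and $6\max\{m,b\}$.

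Extend the times to an infinite independent sequence and keep the first $\mathrm{Poisson}(m/2)$ of them. This number exceeds $m$ with probability at most $2/m$. Cells are now occupied independently, each with probability at least $m/(4M)$. The number of matches with both cells occupied is binomial, with mean at least $m^2/(32M)\ge\max\{J,m_0\}/384$. Chebyshev's inequality finishes the proof for large $m_0$. ∎

Condition on such times. Then $n\ge crJ$ and the $Z_i$ are independent. Put $\beta=\alpha/L$, and let $\hat\ell$ be the logistic loss and $\ell$ its expectation.

By Section 2.2, $\mathbb Ef(Z_i)=\mathbb E[f(-Z_i)e^{-\langle\beta,Z_i\rangle}]$ for integrable $f$. Taking $f(z)=z/(1+e^{\langle\beta,z\rangle})$ gives $\mathbb Ef(Z_i)=-\mathbb Ef(Z_i)$. Thus $\nabla\ell(\beta)=0$.

By (3) and (4), the coordinates of $Z_i$ and the variable $\langle\beta,Z_i\rangle$ have $\psi_2$ norm at most $CD^2$. So does $\langle b,Z_i\rangle$ whenever $\|b-\beta\|_1\le1$. For such $b$ and any unit vector $e$, Assumption 5.2 gives
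$$\mathbb P\big(|\langle e,Z_i\rangle|\ge1/(100K),\ |\langle b,Z_i\rangle|\le CD^2\big)\ge1/(2K).$$
This bounds $\nabla^2\ell(b)$ from below. With $c_*=e^{-CD^2}$, we obtain
$$\ell(\beta+\Delta)-\ell(\beta)\ge c_*\|\Delta\|_2^2\qquad\text{for }\|\Delta\|_1\le1.$$

Let $\Xi=\sup_{\|\Delta\|_1\le R}|(\hat\ell-\ell)(\beta+\Delta)-(\hat\ell-\ell)(\beta)|$. The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\varepsilon_i$, give
$$\mathbb E\,\Xi\le4R\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_iZ_i\Big\|_\infty\le C_1RD^2\sqrt{\log k/n}.$$
Set $\lambda=80C_1D^2\sqrt{\log k/n}$ and $R=16\lambda s/c_*$. Then $\Xi\le\lambda R/8$ with probability at least $0.9$. For large $\nu_1$, we have $\lambda/c_*\le C\sqrt{\log k/P(\nu_1)}$. Thus $R\le1$ when $P(\nu_1)\ge Cs^2\log k$.

Take $\beta+\Delta$ on the segment from $\beta$ to the minimizer, with $\|\Delta\|_1\le R$. By convexity its penalized loss is no larger than that of $\beta$. Hence
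$$c_*\|\Delta\|_2^2\le\lambda R/8+\lambda\big(2\sqrt s\|\Delta\|_2-\|\Delta\|_1\big),$$
which implies $\frac{c_*}2\|\Delta\|_2^2+\lambda\|\Delta\|_1\le\lambda R/4$. The segment therefore never reaches $\|\Delta\|_1=R$, and the inequality holds at the minimizer. We conclude that
$$\|\hat\alpha_{\rm pair}-\alpha\|_2\le3L\lambda\sqrt s/c_*\le CL\sqrt{\Lambda/P(\nu_1)}$$
with probability at least $0.8$. ∎

## C Proof of Theorem 5.4

### C.1 A Family of Baselines

Write $\tau=Lt/2$. Fix a scale $\rho\ge1$, a switch $\iota\in\{0,1\}$ and a small absolute constant $\delta>0$.

Let $B_l(u)=B(u/\rho-l)$ for $l\in\mathbb Z$, where $B$ is the centred cubic B-spline. These functions are nonnegative and $C^2$, vanish for $|u-l\rho|\ge2\rho$, and satisfy
$$\sum_lB_l(u)=1,\qquad\sum_ll\rho B_l(u)=u.$$
Take vectors $w_l,\tilde w_u\in[-1,1]^{k-1}$ and scalars $a_{ll'},\tilde a_u\in[-1,1]$, which we call the *coefficients*. Define coarse functions on $\mathbb R$ by
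$$\bar G=\iota\rho\sum_lw_lB_l,\qquad \bar U=\iota\delta\rho^2\sum_{|l-l'|\le3}a_{ll'}B_lB_{l'}.$$
For $u\in\mathbb Z$, add the fine terms:
$$G(u)=\bar G(u)+\rho^{-2}\tilde w_u,\qquad U(u)=\bar U(u)+\tilde a_u.$$

Let $\eta\in\mathbb R^{k-1}$ satisfy $\|\eta\|_1\le\delta$, and put $\epsilon=\|\eta\|_2$. Define a law on $\mathbb Z\times\mathbb R^{k-1}$ by
$$Q^\eta_\tau[G,U](u,v)\propto\exp\Big\{-\tfrac12(u-\tau)^2-U(u)-\tfrac12\|v-G(u)\|_2^2-(u-\tau)\langle\eta,v\rangle\Big\}.$$
The observation is $x=(u+z,v)$, where $z\sim\mathcal N(\tau,1)$ is independent. The joint law of $(u,v,z)$ depends on $\tau$ through the tilt $e^{\tau(u+z+\langle\eta,v\rangle)}$. Therefore $x$ follows (1) with
$$\alpha=\tfrac L2(1,\eta).$$

Completing the square shows that $v\mid u\sim\mathcal N(G(u)-(u-\tau)\eta,I)$. It also shows that $u$ has mass proportional to $e^{-\Phi(u)}$, where
$$\Phi(u)=\tfrac12(1-\epsilon^2)(u-\tau)^2+U(u)+(u-\tau)\langle\eta,G(u)\rangle.$$

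Put $F=\langle\eta,\bar G\rangle$ and
$$\Theta(u)=u+\frac{\bar U'(u)+F(u)}{1-\epsilon^2+F'(u)}.$$
For $i\le2$ we have $|F^{(i)}|\le C\delta\rho^{1-i}$ and $|\bar U^{(i)}|\le C\delta\rho^{2-i}$. For small $\delta$, this gives
$$|\Theta(u)-u|\le\rho,\qquad|\Theta'(u)-1|\le C\delta\le1/4.\tag{5}$$
Let $u_\tau=\Theta^{-1}(\tau)$, so that $|u_\tau-\tau|\le\rho$.

**Lemma C.1.** The mass of $u$ under $Q_\tau^\eta[G,U]$ is at most $Ce^{-(u-u_\tau)^2/5}$. If $\|\eta\|_0\le s-1$, the model belongs to $\mathcal P$.

*Proof.* Write $y=u-u_\tau$. Let $\bar\Phi$ be $\Phi$ with $(\bar G,\bar U)$ in place of $(G,U)$. Then $\bar\Phi'=(1-\epsilon^2+F')(\Theta-\tau)$. By (5), $\bar\Phi'(u)/y\in[1/2,2]$, so
$$y^2/4\le\bar\Phi(u)-\bar\Phi(u_\tau)\le y^2.$$
Also $|\Phi-\bar\Phi|\le2+|y|$. Bounding the normalizer below by the term at the integer nearest $u_\tau$ proves the first claim.

Given $u$, the vector $x$ is Gaussian with identity covariance, which gives Assumption 5.2. Each coordinate of $\bar G$ is $C$-Lipschitz. So each coordinate of $\mathbb E[x\mid u]$ is within $C(1+|y|)$ of a constant. Together with the first claim and $\|\alpha\|_1\le L$, this gives Assumption 5.1. ∎

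### C.2 Cancelling the Signal near the Observed Times

Fix the times $\tau_1,\dots,\tau_m$. Let $\gamma_j$ be the distance from $\tau_j$ to the nearest other time. We use the following terms.

- The *window* of $j$ is $\{u\in\mathbb Z:|u-\tau_j|\le5\rho\}$.
- A time is *isolated* if $\iota=1$ and $\gamma_j>20\rho$. Otherwise it is *crowded*.
- When $\iota=1$, two times are *twins* if they are within $20\rho$ of each other and more than $20\rho$ from all other times.

We define three functions.

**Isolated times.** Set $\zeta_l=l-\tau_j/\rho$ if $|l-\tau_j/\rho|<7$ for an isolated $j$, and $\zeta_l=0$ otherwise. Let $\bar\zeta=\rho\sum_l\zeta_lB_l$. It equals $u-\tau_j$ on the window of an isolated $j$. It vanishes at distance at least $9\rho$ from all isolated times.

**Crowded times.** Let $\chi(u)$ be the observed time nearest to $\Theta(u)$, with ties broken to the left. Set $\tilde\zeta(u)=u-\chi(u)$ on the windows of crowded times, and $\tilde\zeta=0$ elsewhere.

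**Twins.** For twins with earlier member $i$, put $M_0=F(u_{\tau_i})-\epsilon^2(u_{\tau_i}-\tau_i)$. Set $\kappa(u)=(\chi(u)-\tau_i)M_0$ on their two windows. Set $\kappa=0$ outside all twin windows.

The functions $\bar\zeta$ and $\tilde\zeta$ have disjoint supports, and $\zeta=\bar\zeta+\tilde\zeta$ satisfies $|\zeta|\le7\rho$. Define
$$G^*=G-\zeta\eta,\qquad U^*=U+\zeta\langle\eta,G\rangle-\tfrac12\epsilon^2\zeta^2+\kappa.\tag{6}$$
The next lemma shows that, at the observed times, the model with signal $\eta$ is close to the model with no signal and baseline $(G^*,U^*)$.

Let $\sigma_j=\rho$ if $\iota=1$ and $j$ is crowded but not a twin. Let $\sigma_j=1$ otherwise. Put
$$S_j^2=\epsilon^2+\sum_l\frac{\langle\eta,w_l\rangle^2}{(1+|l-\tau_j/\rho|)^2}+\sum_u\frac{\langle\eta,\tilde w_u\rangle^2}{(1+|u-\tau_j|)^2}.$$

**Lemma C.2.** For sufficiently small $\delta$,
$$\mathrm{KL}\big(Q^\eta_{\tau_j}[G,U]\,\big\|\,Q^0_{\tau_j}[G^*,U^*]\big)\le CS_j^2e^{\sigma_j^2/8}\big(e^{-2\rho^2}+e^{-\gamma_j^2/128}\big).$$

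*Proof.* Write
$$y=u-u_{\tau_j},\qquad d(u)=u-\tau_j-\zeta(u),\qquad M(u)=\langle\eta,G(u)\rangle-\epsilon^2(u-\tau_j).$$
The two conditional laws of $v$ given $u$ have divergence $\epsilon^2d^2/2$. The two potentials of $u$ differ by
$$\Phi(u)-\tfrac12(u-\tau_j)^2-U^*(u)=dM+\tfrac12\epsilon^2d^2-\kappa.$$
Let $\Gamma$ be this function, plus the constant $(\tau_j-\tau_i)M_0$ if $j$ is a twin. The marginals of $u$ have divergence $\log\mathbb Ee^\Gamma-\mathbb E\Gamma\le\mathbb E[e^\Gamma-1-\Gamma]$, with expectations under the first law. By the chain rule,
$$\mathrm{KL}\le\mathbb E\big[\Gamma^2e^{|\Gamma|}+\epsilon^2d^2\big].\tag{7}$$

Let $\bar S=\min\{\delta,S_j(1+|y|)\}$. The numbers $\epsilon$ and $\rho^{-2}|\langle\eta,\tilde w_u\rangle|$ are at most $C\bar S$. So is $|\langle\eta,w_l\rangle|$ for every $l$ with $|l\rho-\tau_j|\le|y|+30\rho$. Hence $|M(u)|\le C\bar S(\rho+|y|)$. Both $\kappa(u)$ and the added constant are at most $C\bar S\rho^2$ in absolute value.

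*Outside the window of $j$,* we have $|y|\ge4\rho$. Thus $|d|\le3|y|$ and $|\Gamma|\le C\bar Sy^2$.

*Inside the window of an isolated $j$,* we have $d=\Gamma=0$.

*Inside the window of a crowded $j$,* we have $d=\chi(u)-\tau_j$. By (5), $|d|\le2|\Theta(u)-\tau_j|\le4|y|$, and $d=0$ when $|y|<\gamma_j/4$. There are three cases.

- If $\iota=0$, then $\kappa=0$, $u_{\tau_j}=\tau_j$ and $|M|\le C\bar S(1+|y|)$.
- If $j$ is a twin, then $\Gamma=d(M-M_0)+\epsilon^2d^2/2$. Where $d\ne0$, we have $|\tau_j-\tau_i|\le4|y|$ and $|u-u_{\tau_i}|\le9|y|$. Since $|F'|\le C\bar S$ between $u$ and $u_{\tau_i}$, we get $|M-M_0|\le C\bar S(1+|y|)$.
- Otherwise $\kappa=0$ and $\sigma_j=\rho$, and we use $|M|\le C\bar S(\rho+|y|)$.

In every case, $d$ and $\Gamma$ vanish for $|y|<y_0:=\min\{4\rho,\gamma_j/4\}$, and
$$|d|\le4|y|,\qquad|\Gamma|\le C\bar S|y|(\sigma_j+|y|),$$
with $C$ independent of $\delta$. Choose $\delta$ so that $|\Gamma|\le(\sigma_j^2+y^2)/20$. By Lemma C.1, the right side of (7) is at most
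$$CS_j^2\sigma_j^2e^{\sigma_j^2/20}\sum_{u:\,|y|\ge y_0}(1+|y|)^6e^{-3y^2/20}\le CS_j^2e^{\sigma_j^2/8}e^{-y_0^2/8}.\qquad∎$$

### C.3 Absorbing the Cancellation into the Prior

Give all scalar coefficients $\xi_i$, including the coordinates of $w_l$ and $\tilde w_u$, independent priors with density $\pi(\xi)\propto(1-\xi^2)^3$ on $[-1,1]$. Then $\langle\eta,w_l\rangle$ and $\langle\eta,\tilde w_u\rangle$ have $L^4$ norm at most $C\epsilon$. In particular, $\mathbb ES_j^2\le C\epsilon^2$.

The change (6) is produced by the following shifts:
$$\begin{aligned}
w_l^*&=w_l-\zeta_l\eta,\\
a_{ll'}^*&=a_{ll'}+\delta^{-1}\big(\zeta_l\langle\eta,w_{l'}\rangle-\tfrac12\epsilon^2\zeta_l\zeta_{l'}\big),\\
\tilde w_u^*&=\tilde w_u-\rho^2\tilde\zeta(u)\eta,\\
\tilde a_u^*&=\tilde a_u+\rho^{-2}\bar\zeta(u)\langle\eta,\tilde w_u\rangle+\tilde\zeta(u)\langle\eta,G(u)\rangle-\tfrac12\epsilon^2\tilde\zeta(u)^2+\kappa(u).
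\end{aligned}\tag{8}$$
Write these as $\xi_i^*=\xi_i+h_i$. Only a finite set of coefficients, determined by the times, can move. Each shift in (8) depends only on coefficients from earlier lines. The map $\xi\mapsto\xi^*$ is therefore invertible and preserves Lebesgue measure on the moved coordinates.

Let $m_2$ be the number of crowded times.

**Lemma C.3.** For $p\in\{2,4\}$, we have $\sum_i\mathbb E|h_i|^p\le C\epsilon^p(m+\rho^{13}m_2)$.

*Proof.* We use $\|\eta\|_p\le\epsilon$. An isolated time moves a bounded number of the $w_l$ and $a_{ll'}$, contributing $C\epsilon^p$. It also moves at most $C\rho$ of the $\tilde a_u$, each by at most $C\epsilon/\rho$ in $L^4$.

A crowded time involves at most $C\rho$ sites. At each site, $\tilde w_u$ moves by $\eta$ times a factor of size at most $7\rho^3$, and $\tilde a_u$ moves by at most $C\rho^2\epsilon$ in $L^4$. This contributes at most $C\rho^{1+3p}\epsilon^p$. ∎

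### C.4 Counting Close Times

Set $c_1=1/100$, $\nu_0=c_1^2/1600$, $P=P(\nu_0)$ and $N=m+P$. Choose
$$\rho^2=\log(er),\qquad\iota=\mathbf 1\{P<mr^{1/4}\}.$$
These choices do not depend on the times.

**Lemma C.4.** With probability at least $0.9$ over the times,
$$m+\rho^{13}m_2+r\sum_je^{\sigma_j^2/8}\big(e^{-2\rho^2}+e^{-\gamma_j^2/128}\big)\le CN.$$

*Proof.* The times are independent with density $2/L$. Let $m_3$ count the times that have two others within $40\rho$. A union bound and Markov's inequality show that, with probability at least $0.9$,
$$\min_j\gamma_j\ge\frac{c_1L}{m^2},\qquad\sum_je^{-\gamma_j^2/256}\le CJ,\qquad\#\{j:\gamma_j\le20\rho\}\le CJ\rho,\qquad m_3\le\frac{CJ^2\rho^2}m.$$
Write $E=e^{-\nu_0L^2/m^4}$, so that $P=rJE$ and $e^{-\gamma_j^2/256}\le E$ for all $j$.

The terms containing $e^{-2\rho^2}$ sum to at most $Cm$. The other terms with $\sigma_j=1$ sum to at most $CP$. It remains to bound
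$$\rho^{13}m_2+\iota\,r^{9/8}m_3E.\tag{9}$$

If $\iota=0$, then (9) equals $\rho^{13}m\le Cmr^{1/4}\le CP$.

If $\iota=1$ and no time is crowded, then $m_2=0$ and every $\sigma_j=1$, so nothing remains to bound.

If $\iota=1$ and some time is crowded, then $c_1L/m^2\le20\rho$. Hence $E\ge(er)^{-1/4}$ and $P\ge cJr^{3/4}$. This gives $\rho^{13}m_2\le CJ\rho^{14}\le CP$. Since $P<mr^{1/4}$, it also gives $J/m\le Cr^{-1/2}$. Therefore
$$r^{9/8}m_3E\le CP\,r^{1/8}\rho^2J/m\le CP.\qquad∎$$

### C.5 Reduction to Testing

**The packing.** Split the $k-1$ coordinates into $s-1$ blocks of size $q=\lfloor(k-1)/(s-1)\rfloor\ge\max\{3,\sqrt k\}$, ignoring any remainder. Consider vectors with one entry $\pm(s-1)^{-1/2}$ in each block. Let $\mathcal W$ be a largest family of them in which any two differ in at least half the blocks.

Its elements are unit vectors at mutual distance at least $1$. Greedy selection gives $|\mathcal W|\ge(q/2)^{(s-1)/2}$, and the repetition code gives $|\mathcal W|\ge2q$. Thus
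$$|\mathcal W|\ge6,\qquad\log|\mathcal W|\ge\Lambda/24.$$

Let $\epsilon^2=c_0\Lambda/N$ for a small constant $c_0$. Draw $\eta$ uniformly from $\epsilon\mathcal W$ and draw the coefficients from their prior, independently of the times. Since $N\ge\Lambda^2$, we have $\|\eta\|_1\le\sqrt{c_0}\le\delta$. By Lemma C.1, every resulting model lies in $\mathcal P$.

**The likelihood ratio.** Condition on times satisfying Lemma C.4. Let $\mathbb P_\eta$ be the joint law of $\xi^*$ and all sampled triples $(u,v,z)$. Define a reference law $\mathbb Q$ by drawing $\xi^*$ from the prior and sampling from $Q^0_{\tau_j}[G^*,U^*]\otimes\mathcal N(\tau_j,1)$. It does not depend on $\eta$.

Put $e_i=1-|\xi_i|$. Then $e_i$ is independent of $h_i$, and $\mathbb P(e_i\le x)\le Cx^4$. By Lemmas C.3 and C.4, the event $\mathcal E=\{|h_i|\le e_i/2\text{ for all }i\}$ fails with probability at most $C\epsilon^4N\le Cc_0^2$. On $\mathcal E$,
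$$\log\frac{d\mathbb P_\eta}{d\mathbb Q}=\sum_i\log\frac{\pi(\xi_i)}{\pi(\xi_i+h_i)}+Y,$$
where $Y$ is the log-likelihood ratio of the samples given the coefficients.

By Taylor's theorem, the sum on $\mathcal E$ is at most
$$-\sum_ih_i(\log\pi)'(\xi_i)+C\sum_ih_i^2/e_i^2.$$
The variable $(\log\pi)'(\xi_i)$ has mean zero and is bounded by $6/e_i$, and $\mathbb Ee_i^{-2}<\infty$. By the triangular form of (8), the terms of the first sum are orthogonal. So the second moment of the first sum and the mean of the second are both at most $C\epsilon^2N=Cc_0\Lambda$.

Lemmas C.2 and C.4 give $\mathbb EY\le Cc_0\Lambda$. The mean negative part of a log-likelihood ratio is at most the total variation distance. Pinsker's inequality thus gives $\mathbb EY_+\le\mathbb EY+\sqrt{\mathbb EY}$.

Since $\Lambda\ge1$ and $\log|\mathcal W|\ge\Lambda/24$, Markov's inequality shows that for small $c_0$,
$$\mathbb P_\eta\Big(\mathcal E\text{ holds and }\frac{d\mathbb P_\eta}{d\mathbb Q}\le|\mathcal W|^{1/2}\Big)\ge0.9.$$

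**Conclusion.** Every decision rule $\hat\eta$ therefore satisfies
$$\mathbb P_\eta(\hat\eta=\eta)\le0.1+|\mathcal W|^{1/2}\,\mathbb Q(\hat\eta=\eta).$$
Average over $\eta$ and add the probability of the excluded times. The overall success probability is at most $0.2+6^{-1/2}<3/4$. Distinct values of $\eta$ give parameters $\alpha$ at distance at least $L\epsilon/2$. Hence $\mathcal R\ge L\epsilon/4=cL\sqrt{\Lambda/N}$. ∎

## D Proof of Proposition 5.6

In each case we construct two values of $\alpha$ at distance at least $cL$. The corresponding data laws, averaged over baselines where needed, have total variation distance below $1/2$. This implies $\mathcal R\ge cL/2$.

### D.1 A Regular Grid

Use Appendix C with $\iota=1$ and $\rho^2=\log(emr)$. All times are isolated, since $\gamma_j=L/(2m)>20\rho$. Take $\eta=(\pm\epsilon,0,\dots,0)$ for a small constant $\epsilon$. Because the times are fixed, we may choose
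$$w_l=\zeta_l\eta,\qquad a_{ll'}=-\epsilon^2\zeta_l\zeta_{l'}/(2\delta),\qquad\tilde w_u=0,\qquad\tilde a_u=0.$$
These coefficients lie in $[-1,1]$, and (8) maps them to zero for both signs. Also $S_j\le C\epsilon$. By Lemma C.2, both data laws have divergence at most $C\epsilon^2mr\,e^{-2\rho^2}\le C\epsilon^2$ from a common law. Pinsker's inequality finishes the proof.

### D.2 One Sample per Time

Let $\tau=Lt/2$, and let $x_2,\dots,x_k$ be independent standard normals. In the first model, $x_1\sim\mathcal N(\tau,2)$, so $\alpha_1=L/4$.

For the second model, put $T=C_1\sqrt{\log(em)}$ and partition $\mathbb R$ into intervals of length $C_2mT$. Assign each interval an independent standard normal, clipped to $[-T,T]$. Let $\xi(y)$ equal this value on the interval, except on its last $4T$ units, where it moves linearly to the next value. Then $|\xi'|\le1/2$. Define $V'(y)=y-\xi(y)$ and give $x_1$ the density proportional to $e^{\tau y-V(y)}$. Here $\alpha_1=L/2$.

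In both models, the negative log-density has Hessian between $I/2$ and $3I/2$. Centred unit projections are therefore sub-Gaussian with a constant norm. They are also log-concave with variance at least $2/3$, so their densities are bounded by a constant. Both models lie in $\mathcal P$.

Choose $C_2$ large, and then the constant in $L\ge Cm^3\sqrt{\log(em)}$ large. With probability at least $0.9$, the $\tau_j$ lie in distinct intervals, at distance at least $6T$ from the endpoints.

On this event, the second density is proportional to that of $\mathcal N(\tau_j+\xi(\tau_j),1)$ within distance $T$ of its mode. Its mass elsewhere is at most $Ce^{-T^2/4}$. Averaging over the independent values $\xi(\tau_j)$ gives independent $\mathcal N(\tau_j,2)$ variables, up to total variation $Cme^{-T^2/4}$. The two data laws are thus within $0.1+Cme^{-T^2/4}$, which is below $1/2$ for large $C_1$. ∎
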